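# TailGen: Model Tails Determine the Curse of Horizon for Time-Varying Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

How many patients are needed to learn conditional distributional potential outcomes (CDPOs) under a sequence of $\tau$ treatments? Existing guarantees fix $\tau$ and contain factors exponential in it. We determine the dependence on $\tau$ when the continuation densities lie in given generative classes and each single treatment has probability at least $\varepsilon$. We assume no Markov property, no Bellman completeness and no propensity model. There are two main results. (1) We characterize the minimax error, up to polynomial factors in $\tau$ and logarithms, by a recursion on the *tails* of the disagreement between candidate models across observed patients. One tuning-free learner, TailGen, attains it for every family of tails. (2) We solve the recursion. The required sample size is polynomial, intermediate or exponential in $\tau$ according to whether the tails are of Weibull, Gumbel or Fréchet type. If no patient's disagreement exceeds $C$ times the average, it is $\exp\big(2\sqrt{\tau\log C\,\log(1/\varepsilon)}\big)$ up to polynomial factors. Inverse propensity weighting, recursive g-computation and their doubly robust combination can all need exponentially many patients in this last setting.

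## 1 Introduction

Chronic diseases are treated through long sequences of decisions. To compare such sequences, one wants the distribution of a patient's outcome under each of them, given the patient's history. Garriga et al. (2026) learn these CDPOs by *generative recursive g-computation*, which fits one generative model per treatment time, backward in time. Their doubly robust learner OrthoGen adds a propensity correction. Here, ***we ask how long a treatment sequence can be learned from $n$ patients, by any method.***

The obstacle is the *curse of horizon*. If each target treatment is given with probability $\varepsilon$, a fraction $\varepsilon^\tau$ of patients follows the whole sequence, and inverse probability of treatment weighting (IPTW) uses only those patients. Recursion uses many more. However, it evaluates each fitted model on a shifted population, so errors can grow at every step.

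Current theory leaves three questions open. **(1)** *Horizon.* The nuisance term in the OrthoGen bound carries a factor $\varepsilon^{-\tau}$. Is an exponential cost necessary when the generative models are correctly specified? **(2)** *Adjustment strategy.* Is weighting, recursion or their combination optimal? **(3)** *Model class.* Which property of the generative models decides the cost?

We answer them in two steps.

① We show that the cost is governed by a *tail recursion*. Two candidate models disagree by some amount at each observed history, and the upper tail of this disagreement limits how fast errors can grow. Our learner TailGen fits all stages jointly so that its errors obey the recursion (→ Theorem 1). Conversely, every sequence of error distributions that obeys the recursion is realized by two nearly indistinguishable trials (→ Theorem 2).

② We solve the recursion, first under bounded leverage (→ Theorem 3) and then under arbitrary bounds on tail ratios (→ Theorem 4). The three domains of attraction of extreme value theory give three regimes of sample complexity (→ Corollary 2). In the intermediate regime we find the exact constant in the exponent.

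In summary: **(1)** We characterize the minimax cost of the horizon for every family of tails. **(2)** We attain it without propensity scores, and show that knowing them saves at most polynomial and logarithmic factors. **(3)** We prove that the existing adjustment strategies can be exponentially worse (→ Proposition 1).

## 2 Related work

**(1) Generative learners for potential outcomes.** Doubly robust generative learners exist for one treatment (Luedtke & Fukumizu, 2025; Melnychuk & Feuerriegel, 2025) and for treatment sequences (Garriga et al., 2026). They build on the g-formula (Robins, 1986) and its doubly robust version (Bang & Robins, 2005). With unrestricted outcome models, the efficiency bound can be exponential in the horizon (Kallus & Uehara, 2020). ⇒ *These results do not say what correctly specified continuation models achieve as $\tau$ grows.*

**(2) Off-policy evaluation.** Backward fitting of distributions is stable under Bellman completeness, meaning that the recursion maps each model class into the preceding one, together with coverage of the target population (Wu et al., 2023). Without completeness, there are strong lower bounds (Wang et al., 2021; Foster et al., 2022; Jia et al., 2024). In particular, Wang et al. need $\Omega((d/2)^\tau)$ samples for $d$-dimensional linear models of bounded leverage, from data without one-step positivity. Positive results use pushforward or aggregated density ratios (Xie & Jiang, 2021; Jia et al., 2024), a model for occupancy ratios (van der Laan & Kallus, 2025), or the norm of learned weights (Li & Jiang, 2026). ⇒ *Under one-step positivity, these ratios and weights can be exponentially large. Our bounds involve only observational marginals and $\varepsilon$.*

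**(3) Techniques.** Tests indexed by pairs of candidates come from minimum distance estimation (Devroye & Lugosi, 2001). Xie & Jiang (2021) test Bellman residuals on partitions built from such pairs, and theirs is the closest algorithm to ours. Joint adversarial fitting appears in Uehara et al. (2020). Describing minimax rates by a modulus follows Donoho & Liu (1991). The windows in the proof of Theorem 3 resemble multi-step returns (Precup et al., 2000), and Proposition 1 adapts an example of Tsitsiklis & Van Roy (1996). ⇒ *The new elements are the tail recursion, its converse and its solution.*

**Table 1.** Worst-case sample size for $\varepsilon=1/2$ and leverage $C=2$, up to polynomial factors.

| Method | Models used | Patients needed |
|---|---|---|
| IPTW | propensity | $2^\tau$ |
| Plug-in (PI), regression-adjusted (RA) | continuation | at least $1.1^\tau$ |
| OrthoGen | both | at least $1.1^\tau$ |
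| **TailGen** | continuation | $4^{\sqrt\tau}$, which is optimal |

**Research gap.** We know of no earlier subexponential guarantee for general continuation models under one-step positivity and a tail condition alone, and of no matching lower bound.

## 3 Problem setting

**Notation.** For an integrable random variable $u\ge0$, let $q_u$ be its nonincreasing quantile function, so that $q_u(W)$ has the law of $u$ for $W$ uniform on $(0,1)$. For $\alpha\in(0,1]$, the *superquantile* is the mean of the largest $\alpha$-fraction of $u$:

$$
S_\alpha(u)=\frac1\alpha\int_0^\alpha q_u(v)\,dv=\min_{b\ge0}\Big\{b+\frac{\mathbb E(u-b)_+}{\alpha}\Big\}. \tag{1}
$$

The second form is due to Rockafellar & Uryasev (2002). Note that $S_1(u)=\mathbb Eu$. We write $\mathbb P_n$ for the sample average.

**Setup.** We observe $n$ i.i.d. trajectories. The history $H_0$ contains everything up to the prediction origin. For $k=0,\dots,\tau-1$, treatment $A_k$ is given, and $H_{k+1}$ contains $H_k$, $A_k$ and new measurements. The last history $H_\tau$ contains the outcome $Y$.

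**Estimand.** For a treatment sequence $\bar a=(a_0,\dots,a_{\tau-1})$, the CDPO is the conditional law of $Y[\bar a]$ given $H_0$.

**Identifiability.** We assume consistency, sequential exchangeability and *one-step positivity*: for some $\varepsilon\in(0,1)$,

$$
P(A_k=a_k\mid H_k)\ge\varepsilon\quad\text{almost surely, for every }k.
$$

Throughout, $\ell=\log(1/\varepsilon)$. Let $\xi_\tau$ be the point mass at $Y$, and define the continuation laws by

$$
\xi_k(\cdot\mid H_k)=\mathbb E\big[\xi_{k+1}(\cdot\mid H_{k+1})\,\big|\,H_k,\ A_k=a_k\big]. \tag{2}
$$

Then $\xi_0$ is the CDPO (Garriga et al., 2026, Proposition 1).

**Distance.** Let $d(Q,Q')=\sup_{\varphi\in\mathcal F}\int\varphi\,d(Q-Q')$, where $\mathcal F$ is a class of $[0,1]$-valued functions closed under $\varphi\mapsto1-\varphi$. For two conditional models $f,f'$, their *disagreement* at history $h$ is

$$
u_{f,f'}(h)=d\big(f(\cdot\mid h),f'(\cdot\mid h)\big).
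$$

For pairs of candidate models, we assume that a jointly measurable witness $\varphi_{f,f'}(h,\cdot)\in\mathcal F$ attains the supremum. This covers total variation between densities, the 1-Wasserstein distance on a compact space of diameter one, and the difference of means of a $[0,1]$-valued outcome. The error of an estimate is $\operatorname{err}(\hat g_0)=\mathbb E\,u_{\hat g_0,\xi_0}(H_0)$, with the expectation taken over a new patient.

**Models.** At stage $k<\tau$ we are given a class $\mathcal G_k$ of at most $N$ conditional generative models, where $N\ge2$. An infinite class is replaced by a finite net. The approximation error, measured under the observational law, is

$$
\zeta=\max_k\min_{g\in\mathcal G_k}\|u_{g,\xi_k}(H_k)\|_{L^2}.
$$

A *tail family* $\mathcal U$ is any nonempty set of laws on $[0,1]$ that is closed under multiplying the variable by a constant in $[0,1]$. A problem *has tails in* $\mathcal U$ if the law of $u_{f,f'}(H_k)$ belongs to $\mathcal U$ for all $k$ and all $f,f'\in\mathcal G_k$. This condition involves no counterfactual distribution.

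> **Minimax error.** Consider all problems with horizon $\tau$, positivity $\varepsilon$, class size at most $N$, $\zeta=0$ and tails in $\mathcal U$, with $d$ equal to total variation. Let $\mathfrak R_n$ be the infimum of all $r$ such that some learner, given the classes and the data, has $P(\operatorname{err}>r)\le1/5$ on every such problem. Let $n^\star(\tau)$ be the least $n$ with $\mathfrak R_n\le1/10$.

**Outline.** Section 4 introduces the tail recursion. Section 5 shows that existing learners fail. Section 6 presents TailGen and proves its optimality. Section 7 evaluates the resulting rate.

## 4 The tail recursion

**Overview.** Suppose that two sequences of models both satisfy (2). Take the $\alpha$-fraction of patients on whom they disagree most at stage $k$. At least an $\varepsilon$-fraction of these patients receives $a_k$. By (2) and convexity of $d$, their average disagreement cannot shrink at the next stage. So the disagreement must reappear at stage $k+1$, though possibly on only an $\varepsilon\alpha$-fraction of patients. From data, this can be checked to accuracy about $(n\alpha)^{-1/2}$.

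**Definition.** A sequence of $[0,1]$-valued random variables $u_0,\dots,u_{\tau-1}$, with $u_\tau=0$, is *$\delta$-admissible* if

$$
S_\alpha(u_k)\le S_{\varepsilon\alpha}(u_{k+1})+\frac{\delta}{\sqrt\alpha}\qquad\text{for all }k<\tau,\ \alpha\in(0,1]. \tag{3}
$$

The *modulus* of $\mathcal U$ is

$$
\omega(\delta)=\sup\{\mathbb Eu_0:\ (u_k)\text{ is $\delta$-admissible with laws in }\mathcal U\}.
$$

Rescaling an admissible sequence shows that $\omega(c\delta)\ge c\,\omega(\delta)$ for $c\in[0,1]$.

Iterating (3) from $\alpha=1$ gives $\omega(\delta)\le\tau\delta\varepsilon^{-(\tau-1)/2}$, which is the exponential cost of weighting. Reaching this bound requires the error to concentrate on ever fewer patients. Light tails prevent that.

## 5 Existing learners need exponentially many patients

Light tails do not protect the existing learners. Let $A_{-1},A_0,\dots,A_{\tau-1}$ be independent fair coins, let $H_0=A_{-1}$, and let $Y\sim\mathcal N(0,1)$ be independent of the coins. The target is $\bar a=(1,\dots,1)$, and

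$$
\mathcal G_k=\{\mathcal N(\theta\phi_k,1):|\theta|\le1\},\qquad \phi_k=1+A_{k-1}.
$$

These one-parameter classes are correctly specified, with $\theta=0$. Every disagreement is at most twice its mean.

**Proposition 1.** *Run generative recursive g-computation by maximum likelihood, with any number of pseudo-samples per patient. Give RA, IPTW and OrthoGen the target class $\mathcal G_0$, exactly integrated continuation scores and the true propensities. Suppose $\tau\to\infty$, $n/\log\tau\to\infty$ and $n=o(1.1^\tau)$. Then, with probability tending to one, the IPTW risk is identically zero, and PI, RA and OrthoGen have total variation error at least $0.38$.*

*Proof.* See Appendix A.

In the same example, Theorems 1 and 3 give TailGen the error $O_P\big(\tau2^{\sqrt\tau}\sqrt{\log(n\tau)/n}\big)$, using a grid of spacing $1/n$ for $\theta$.

## 6 TailGen

TailGen tests (2) on the patients for whom two candidates disagree most. A *test* is a tuple $T=(k,f,f',c)$ with $f,f'\in\mathcal G_k$ and $c\in\{0,\frac1n,\dots,\frac{n-1}n\}$. It selects the subgroup

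$$
E_T=\{A_k=a_k,\ u_{f,f'}(H_k)>c\}.
$$

For $g=(g_0,\dots,g_{\tau-1})$, with $g_\tau$ the point mass at $Y$, its residual is

$$
R_T(g)=\int\varphi_{f,f'}(H_k,y)\,\big\{g_k(dy\mid H_k)-g_{k+1}(dy\mid H_{k+1})\big\}\in[-1,1].
$$

> **TailGen** returns the component $\hat g_0$ of
> $$
> \hat g\in\arg\min_{g\in\mathcal G_0\times\dots\times\mathcal G_{\tau-1}}\ \max_T\ \frac{\mathbb P_n[\mathbf 1_{E_T}R_T(g)]}{\sqrt{\mathbb P_n[\mathbf 1_{E_T}]}},\qquad 0/0:=0. \tag{4}
> $$

**Estimation.** The learner uses neither the propensities nor $\varepsilon$, $\zeta$ or $\mathcal U$. Successor models are not frozen, so a poor fit at one stage can change the choice at later stages. Each term in (4) involves two adjacent stages. Dynamic programming therefore finds the minimizer with a number of integral evaluations polynomial in $n$, $\tau$ and $N$.

### 6.1 Theoretical properties

**Theorem 1 (Upper bound).** *Suppose the problem has tails in $\mathcal U$. For $\beta\in(0,1)$, let $L=\log(4\tau N^4n/\beta)$. With probability at least $1-\beta$,*

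$$
\operatorname{err}(\hat g_0)\le\zeta+\omega\!\left(\frac{4\zeta+6\sqrt{L/n}}{\sqrt\varepsilon}\right).
$$

*Proof.* See Appendix B.

The converse holds for each admissible sequence separately.

**Theorem 2 (Every admissible sequence is realized).** *Let $(u_k)$ be $\delta$-admissible with $\delta\in(0,1]$. There are classes $\mathcal G_k=\{g_k^+,g_k^-\}$ and two data laws $P_+,P_-$ with a binary outcome such that:*

1. *The treatments are sequentially randomized, each equal to its target with probability exactly $\varepsilon$.*
2. *The continuation laws under $P_\pm$ are $g_k^\pm$.*
3. *Under both laws, the total variation disagreement of $g_k^+$ and $g_k^-$ has the law of $u_k/4$.*
4. *If $n\tau^3\delta^2\log(e/\delta^2)\le1/8$, every learner has $\operatorname{err}\ge\mathbb Eu_0/8$ with probability at least $1/4$ under one of the two laws.*

*Proof.* See Appendix C.

**Corollary 1 (Minimax characterization).** *For every tail family and all $n,\tau,\varepsilon,N$,*

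$$
\frac18\,\omega\!\left(\frac1{8\sqrt{n\tau^3\log(en\tau^3)}}\right)\le\mathfrak R_n\le\omega\!\left(6\sqrt{\frac{\log(20\tau N^4n)}{\varepsilon n}}\right).
$$

*The two sides differ by a factor $O\big(\tau^{3/2}\varepsilon^{-1/2}\log(n\tau N)\big)$.*

*Proof.* See Appendix C.

**Remark (Propensities and distributions).** The lower bound has known, constant propensities and a binary outcome. The upper bound allows unknown propensities of arbitrary complexity and general outcomes. So, up to the stated factor, unknown time-varying treatment assignment adds nothing to the minimax error, and neither does learning a distribution instead of a mean.

## 7 Evaluation of the modulus

We now compute $\omega$. In asymptotic statements, $\tau\to\infty$ while $\varepsilon$, $N$ and the tail family stay fixed.

**Bounded leverage.** For $C>1$, let $\mathcal U_C$ consist of the laws on $[0,1]$ with $\operatorname{ess\,sup}u\le C\,\mathbb Eu$.

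**Theorem 3.** *For $\mathcal U_C$, with $\Lambda=\sqrt{\tau\ell\log C}$,*

$$
\min\Big\{1,\ \tfrac12\sqrt{\varepsilon/C}\,\delta e^{\Lambda}\Big\}\le\omega(\delta)\le\tau\delta e^{\Lambda}.
$$

*Consequently, $\log n^\star(\tau)=2\sqrt{\tau\log C\,\log(1/\varepsilon)}+O(\log\tau)$.*

*Proof.* See Appendix D.

**Tail ratios.** For any numbers $\rho_m\in(1,1/\varepsilon]$, let $\mathcal U(\rho)$ consist of the laws on $[0,1]$ with

$$
S_{\varepsilon^{m+1}}(u)\le\rho_m\,S_{\varepsilon^m}(u),\qquad m=0,1,2,\dots
$$

The choice $\rho_m=1/\varepsilon$ imposes no restriction. Define $V_\tau$ by

$$
\int_0^{\log V_\tau}\frac{dz}{\lambda(z)}=\tau-1,\qquad \lambda(z)=\min\Big\{\ell,\ 2\min_{0\le m\le z/\ell}\log\rho_m\Big\}, \tag{5}
$$

and put $\Pi_m=\prod_{i<m}\rho_i$.

**Theorem 4.** *For $\mathcal U(\rho)$,*

$$
\min\Big\{1,\ \tfrac12\delta\sqrt{\varepsilon V_\tau}\Big\}\le\omega(\delta)\le\tau\delta\sqrt{V_\tau}\;\Pi_{\lfloor(\log V_\tau)/\ell\rfloor}.
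$$

*Consequently, $\log V_\tau-O(\log\tau)\le\log n^\star(\tau)\le3\log V_\tau+O(\log\tau)$. If $\rho_m\to1$, the constant $3$ improves to $1+o(1)$.*

*Proof.* See Appendix D.

For a reference variable $U\ge0$, we say that the tails are *no heavier than those of $U$* when $\rho_m=S_{\varepsilon^{m+1}}(U)/S_{\varepsilon^m}(U)$.

**Corollary 2 (Three regimes).** *Let $U$ lie in the domain of attraction of an extreme value law with index $\gamma<1$. For tails no heavier than those of $U$:*

- *Weibull type ($\gamma<0$): $n^\star(\tau)$ is at most polynomial in $\tau$.*
- *Gumbel type ($\gamma=0$): $n^\star(\tau)$ is superpolynomial and subexponential, and $\log n^\star(\tau)\sim\log V_\tau$.*
- *Fréchet type ($\gamma>0$): $n^\star(\tau)=e^{\Theta(\tau)}$.*

*Moreover, for every $s\in(0,1)$, some tail family has $\log n^\star(\tau)=\Theta(\tau^s)$.*

*Proof.* See Appendix E, which also derives Table 2.

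**Table 2.** The cost of the horizon, with $\ell=\log(1/\varepsilon)$.

| Tails no heavier than | $\log n^\star(\tau)$ |
|---|---|
| Uniform | $O(\log\tau)$ |
| Absolute value of a Gaussian | $\sim\sqrt{2\ell\tau}$ |
| Exponential | $\sim2\sqrt{\ell\tau}$ |
| Standard log-normal | $\sim(3\ell\tau/\sqrt2)^{2/3}$ |
| Pareto with finite mean | $\Theta(\tau)$ |

**Instantiations.** The tail conditions hold in familiar models.

- *Identifiable generators.* Suppose $c_1\|\theta-\theta'\|\le u_{g_\theta,g_{\theta'}}(h)\le c_2\|\theta-\theta'\|$ for all $h$, with $c_2>c_1>0$. Then Theorem 3 applies with $C=c_2/c_1$, whatever the covariate process.
- *Linear mean models.* Suppose the features satisfy $\phi^\top(\mathbb E\phi\phi^\top)^{-1}\phi\le C$. Then $\|u\|_\infty^2\le C\,\mathbb Eu^2\le C\|u\|_\infty\mathbb Eu$, so Theorem 3 applies. The feature condition of Wang et al. (2021) gives $C$ equal to the feature dimension.
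- *Location generators.* For $\mathcal N(\theta^\top\phi_k(h),\sigma_k^2)$ with given $\sigma_k$, centered Gaussian features give the second row of Table 2. Symmetric log-concave features give the third row. Both hold in any dimension (Appendix E).

**Limitations.** Our results are statistical, since $N$ is typically exponential in the number of parameters. The lower bounds are minimax over problems with given tails, and a particular model class may be easier. We do not determine the polynomial factors. Unlike OrthoGen, TailGen is not doubly robust: it needs approximately correct continuation models.

**Conclusion.** With correctly specified continuation models and one-step positivity, the minimax cost of a long treatment sequence is determined by the tails of model disagreement. It is subexponential for light tails. Weighting, stagewise recursion and their orthogonal combination can miss this gain, whereas joint fitting on the subgroups of largest disagreement attains it.

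## Appendix A. Proof of Proposition 1

The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(x,1)$ is $\psi(|x|)$, where $\psi(x)=2\Phi(x/2)-1$ and $\Phi$ is the standard normal distribution function. The function $\psi$ is concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi(1)>0.38$. Hence $\psi(2x)\le2\psi(x)$, which gives the leverage bound $C=2$.

**The recursion.** A patient with $A_k=1$ has $\phi_{k+1}=2$ and so receives pseudo-outcomes from $\mathcal N(2\hat\theta_{k+1},1)$. Setting $\hat\theta_\tau=0$, maximum likelihood gives

$$
\hat\theta_k=\operatorname{clip}_{[-1,1]}(b_k\hat\theta_{k+1}+\eta_k),\qquad b_k=\frac{2\sum\phi_k}{\sum\phi_k^2},
$$

with sums over the patients with $A_k=1$. Given all treatments, the $\eta_k$ are independent centered Gaussians with variance at most $1/\sum\phi_k^2$. For $k=\tau-1$ the variance equals this value, which is at least $1/(4n)$.

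Each $b_k$ concentrates at $6/5$. By Hoeffding's inequality, the Gaussian tail bound and $n/\log\tau\to\infty$, with probability tending to one we have $b_k\ge1.1$ and $|\eta_k|\le0.1$ for all $k$.

Let $K=\lfloor\tau/2\rfloor$. Without clipping, the value at stage $K$ would be conditionally Gaussian with variance at least $1.1^{\tau-2}/(4n)\to\infty$. So, with probability tending to one, clipping occurs at some stage $k\ge K$. Once an estimate equals $s\in\{-1,1\}$, the next one does too, because $s(b_ks+\eta_k)\ge1$. Thus $\hat\theta_k=s$ for all $k\le K$. PI returns $s$. So does RA, since the fitted model belongs to $\mathcal G_0$.

**The weighted learners.** Let $w_k=\prod_{j=0}^k2A_j$ be the cumulative weight. With probability at least $1-n2^{-K-1}\to1$, every patient has $w_K=0$. Then the IPTW risk vanishes.

In telescoped form, the OrthoGen risk is $\mathbb P_n[\hat m_0+\sum_kw_k(\hat m_{k+1}-\hat m_k)]$. For $k<\tau$, the continuation score is $\hat m_k=-\frac12(\hat\theta_k\phi_k-\theta\phi_0)^2$ plus a constant. Terms with $k\ge K$ vanish. Terms with $1\le k<K$ also vanish, because $w_k\ne0$ forces $\phi_k=\phi_{k+1}=2$.

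What remains is the least squares regression on $\phi_0$ of

$$
D=s\{\phi_0+2A_0(2-\phi_0)\}.
$$

Since $sD\ge\phi_0$ for every patient, the optimum over $[-1,1]$ is $s$. Each of the three estimates therefore has error at least $\psi(1)$. ∎

## Appendix B. Proof of Theorem 1

**Concentration.** Write $p_T=P(E_T)$ and $D_T(g)=\mathbb E[\mathbf 1_{E_T}R_T(g)]/\sqrt{p_T}$, with $0/0=0$. Let $\hat p_T$ and $\hat D_T(g)$ be the sample versions. Fix $T$, $g_k$ and $g_{k+1}$ with $p_T>0$, and let $\mu=\mathbb E[R_T(g)\mid E_T]\in[-1,1]$.

Given which patients lie in $E_T$, their residuals are i.i.d. with mean $\mu$. Hoeffding's inequality gives

$$
|\hat D_T(g)-\sqrt{\hat p_T}\,\mu|\le\sqrt{2L/n}
$$

except with probability $2e^{-L}$. The Chernoff bound and the inequality $\mathrm{kl}(x,p)\ge(\sqrt x-\sqrt p)^2$ for the binary relative entropy give $|\sqrt{\hat p_T}-\sqrt{p_T}|\le\sqrt{L/n}$ except with probability $2e^{-L}$.

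There are at most $\tau N^4n$ choices of $(T,g_k,g_{k+1})$. So, with probability at least $1-\beta$,

$$
|\hat D_T(g)-D_T(g)|\le\tfrac52\sqrt{L/n}\qquad\text{for all }T\text{ and }g.
$$

We work on this event. Expectations below are over a new patient.

**Comparison with the best approximation.** Let $g_k^*\in\mathcal G_k$ attain the minimum in the definition of $\zeta$. By (2), $\mathbb E[\mathbf 1_{E_T}R_T(\xi)]=0$. Also,

$$
|R_T(g^*)-R_T(\xi)|\le u_{g_k^*,\xi_k}(H_k)+u_{g_{k+1}^*,\xi_{k+1}}(H_{k+1}).
$$

Cauchy–Schwarz gives $|D_T(g^*)|\le2\zeta$ for all $T$. Since $\hat g$ minimizes (4), we get $D_T(\hat g)\le2\zeta+5\sqrt{L/n}$ for all $T$. Therefore

$$
D_T(\hat g)-D_T(g^*)\le\kappa:=4\zeta+5\sqrt{L/n}.
$$

Put $u_k=u_{\hat g_k,g_k^*}(H_k)$ and $u_\tau=0$, and take $T=(k,\hat g_k,g_k^*,c)$. The witness attains the distance at stage $k$, and it is a member of $\mathcal F$ at stage $k+1$. Hence $R_T(\hat g)-R_T(g^*)\ge u_k-u_{k+1}$, and

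$$
\mathbb E[\mathbf 1_{E_T}(u_k-u_{k+1})]\le\kappa\sqrt{p_T}. \tag{6}
$$

**The tail recursion.** Fix $b\ge0$ and $t>0$. Let $c$ be the smallest multiple of $1/n$ with $c\ge b+t$. If $c<1$, positivity and (6) give

$$
\begin{aligned}
\varepsilon\,\mathbb E(u_k-c)_+&\le\mathbb E[\mathbf 1_{E_T}(u_k-c)]\\
&\le\mathbb E[\mathbf 1_{E_T}(u_{k+1}-b)]-tp_T+\kappa\sqrt{p_T}\\
&\le\mathbb E(u_{k+1}-b)_++\frac{\kappa^2}{4t}.
\end{aligned}
$$

If $c\ge1$, the left side is zero and the final inequality still holds. By (1),

$$
S_\alpha(u_k)\le c+\frac{\mathbb E(u_k-c)_+}{\alpha}\le b+\frac{\mathbb E(u_{k+1}-b)_+}{\varepsilon\alpha}+\frac1n+t+\frac{\kappa^2}{4t\varepsilon\alpha}.
$$

Minimizing over $b$ and $t$ yields

$$
S_\alpha(u_k)\le S_{\varepsilon\alpha}(u_{k+1})+\frac1n+\frac{\kappa}{\sqrt{\varepsilon\alpha}}.
$$

Since $1/n\le\sqrt{L/n}$, the sequence $(u_k)$ is $\delta$-admissible with $\delta=(4\zeta+6\sqrt{L/n})/\sqrt\varepsilon$. Its laws lie in $\mathcal U$. Thus $\operatorname{err}(\hat g_0)\le\zeta+\mathbb Eu_0\le\zeta+\omega(\delta)$. ∎

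## Appendix C. Proofs of Theorem 2 and Corollary 1

We use the following form of Strassen's (1965) theorem (Shaked & Shanthikumar, 2007, Section 4.A). *If integrable $X,X'\ge0$ satisfy $S_\alpha(X)\le S_\alpha(X')$ for all $\alpha\in(0,1]$, they can be coupled so that $\mathbb E[X'\mid X]\ge X$.*

**Step 1: a coupling.** Write $q_k=q_{u_k}$ and let $W,W'$ be uniform on $(0,1)$. The function

$$
\tilde q(v)=q_{k+1}(\varepsilon v)+\frac{\delta}{2\sqrt v}
$$

is strictly decreasing, and $S_\alpha(\tilde q(W'))=S_{\varepsilon\alpha}(u_{k+1})+\delta/\sqrt\alpha$. By (3), Strassen's theorem applies to $q_k(W)$ and $\tilde q(W')$. As $W'$ is a function of $\tilde q(W')$, we obtain a coupling of $(W,W')$ with

$$
q_k(W)\le\mu_k(W)+\delta G,\qquad \mu_k(W)=\mathbb E[q_{k+1}(\varepsilon W')\mid W],\qquad G=\mathbb E\Big[\frac1{2\sqrt{W'}}\,\Big|\,W\Big].
$$

If $p=P(G>t)$, then $tp\le\mathbb E[G\mathbf 1\{G>t\}]\le\int_0^p(2\sqrt v)^{-1}dv=\sqrt p$. Hence $P(G>t)\le t^{-2}$, and

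$$
\mathbb E\big(q_k(W)-\mu_k(W)\big)_+^2\le\mathbb E\min\{1,\delta^2G^2\}\le\int_0^1\min\{1,\delta^2/x\}\,dx=\delta^2\log(e/\delta^2). \tag{7}
$$

**Step 2: covariates common to both laws.** Let the $A_k$ be independent Bernoulli$(\varepsilon)$ variables, with target $a_k=1$. Let $W_0$ be uniform.

- If $A_k=1$, draw $W'$ given $W=W_k$ from the stage-$k$ coupling, and set $W_{k+1}=\varepsilon W'$.
- If $A_k=0$, draw $W_{k+1}$ uniformly from $(\varepsilon,1)$.

By induction, every $W_k$ is uniform on $(0,1)$.

Set $s_0=1$. Obtain $s_{k+1}$ by multiplying $s_k$ by a fresh random sign with mean $\min\{1,q_k(W_k)/\mu_k(W_k)\}$, read as $1$ if $\mu_k(W_k)=0$. Define

$$
X_k=s_kq_k(W_k),\qquad e_k=s_k\big(q_k(W_k)-\mu_k(W_k)\big)_+.
$$

Then $|X_k|$ has the law of $u_k$, and $X_\tau=0$. Given the past and $A_k=1$, the mean of $X_{k+1}$ is

$$
s_k\min\{q_k(W_k),\mu_k(W_k)\}=X_k-e_k.
$$

**Step 3: a covariate that depends on $\theta\in\{-1,1\}$.** Call stage $k$ *quiet* if $\max_{j\le k}|e_j|\le1/\tau$. Under $P_\theta$, set $Z_0=0$ and

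$$
Z_{k+1}=\begin{cases}Z_k+B_k/\tau&\text{if stage $k$ is quiet},\\ Z_k+\theta(X_k-X_{k+1})&\text{otherwise}.\end{cases}
$$

Here $B_k$ is a fresh random sign with mean $\theta\tau e_k$. The history $H_k$ records $(W_j,s_j,Z_j)_{j\le k}$ and the earlier treatments.

In both cases $M_k=Z_k+\theta X_k$ satisfies $\mathbb E_\theta[M_{k+1}\mid H_k,A_k=1]=M_k$. Up to and including the first stage that is not quiet, $|Z_k|\le1$. From then on $M_k$ is constant. Hence $|M_k|\le2$ and $|Z_k\pm X_k|\le4$.

Let $Y\in\{-1,1\}$ have conditional mean $Z_\tau/4$. Let $g_k^\pm(\cdot\mid H_k)$ be the law on $\{-1,1\}$ with mean $(Z_k\pm X_k)/4$. Then $g^\theta$ satisfies (2) under $P_\theta$, and the disagreement at stage $k$ is $|X_k|/4$. The causal assumptions hold because the treatments are randomized. This proves claims 1–3.

**Step 4: indistinguishability.** The path of $(W,s,A)$ has the same law under $P_+$ and $P_-$. Condition on it. If all stages are quiet, the $B_k$ are independent and the law of $Y$ given $Z_\tau$ does not depend on $\theta$. The conditional Hellinger affinity is then

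$$
\prod_k\sqrt{1-\tau^2e_k^2}\ \ge\ 1-\tau^2\sum_ke_k^2.
$$

If some stage is not quiet, the right side is negative and still bounds the affinity from below.

By (7), the affinity of $P_+$ and $P_-$ is at least $1-\tau^3\delta^2\log(e/\delta^2)$. Under the condition of claim 4, the $n$-fold products have affinity at least $7/8$. Their total variation distance is therefore at most $\sqrt{1-(7/8)^2}<1/2$.

For any estimate, the errors under the two laws sum to at least $\mathbb Eu_0/4$. So the two events $\{\operatorname{err}<\mathbb Eu_0/8\}$ are disjoint, and the two failure probabilities sum to at least $1/2$. This proves claim 4. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1 with $\beta=1/5$.

For the lower bound, put $x=n\tau^3$ and $\delta^2=1/(64x\log(ex))$. Then $\log(e/\delta^2)\le8\log(ex)$, so claim 4 applies to every $\delta$-admissible sequence. If that sequence has laws in $\mathcal U$, the constructed problems have tails in $\mathcal U$, by closure under scaling. Taking the supremum gives the lower bound.

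The ratio of the two sides follows from $\omega(c\delta)\ge c\,\omega(\delta)$. ∎

## Appendix D. Proofs of Theorems 3 and 4

### D.1 Two lemmas

Let $J$ be geometric, with $P(J\ge r)=\varepsilon^r$ for $r=0,1,\dots$. By memorylessness, every bounded nondecreasing $h\ge0$ satisfies

$$
S_{\varepsilon^m}(h(J))=\mathbb E\,h(J+m). \tag{8}
$$

**Lemma 1.** *Let $\delta_0=\sqrt\varepsilon\,\delta/2$. Suppose $f_0,\dots,f_{\tau-1}$ are nonnegative nondecreasing functions on the nonnegative integers, $f_\tau=0$, and*

$$
f_k(r)\le f_{k+1}(r+1)+\delta_0\,\varepsilon^{-(r+1)/2}\qquad\text{for all }k<\tau,\ r\ge0. \tag{9}
$$

*Then $u_k=\min\{1,f_k(J)\}$ is $\delta$-admissible, and $\mathbb Eu_0\ge\min\{1,f_0(0)\}$.*

*Proof.* Truncation at one preserves (9). For $v\in(\varepsilon^{r+1},\varepsilon^r)$ we have $q_{u_k}(v)=\min\{1,f_k(r)\}$ and $\varepsilon^{-(r+1)/2}\le(\varepsilon v)^{-1/2}$. Hence $q_{u_k}(v)\le q_{u_{k+1}}(\varepsilon v)+\delta/(2\sqrt v)$ for almost every $v$. Averaging over $(0,\alpha)$ gives (3). The last claim holds because $f_0$ is nondecreasing. ∎

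**Lemma 2.** *Suppose $\min\{1,\delta\Gamma_-\}\le\omega(\delta)\le\delta\Gamma_+$ for all $\delta$, where $0\le\log\Gamma_+=O(\tau)$. Then*

$$
2\log\Gamma_--O(\log\tau)\le\log n^\star\le2\log\Gamma_++O(\log\tau).
$$

*Proof.* By Corollary 1, $n=\lceil K\tau\Gamma_+^2\rceil$ suffices for a large enough constant $K$. This gives the upper bound and shows $\log n^\star=O(\tau)$. Since $1/10<1/8$, the lower bound in Corollary 1 forces $64n^\star\tau^3\log(en^\star\tau^3)>\Gamma_-^2$. ∎

### D.2 Proof of Theorem 3

Write $\chi=\log C$, so that $\Lambda^2=\tau\ell\chi$.

**Upper bound.** Apply (3) at the levels $1,\varepsilon,\dots,\varepsilon^{m-1}$, and then the leverage bound. For $k+m\le\tau$,

$$
\mathbb Eu_k\le S_{\varepsilon^m}(u_{k+m})+\delta\sum_{i<m}\varepsilon^{-i/2}\le C\,\mathbb Eu_{k+m}+\delta\sum_{i<m}\varepsilon^{-i/2}. \tag{10}
$$

Starting at stage $0$, take consecutive windows of lengths $m_b=\lceil2(\Lambda-b\chi)/\ell\rceil$, for the integers $0\le b<\Lambda/\chi$. They cover the horizon, because

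$$
\sum_bm_b\ge\frac2\ell\int_0^{\Lambda/\chi}(\Lambda-x\chi)\,dx=\tau.
$$

Cut the windows off at $\tau$ and chain (10). This bounds $\mathbb Eu_0$ by a sum of $\tau$ terms $\delta C^b\varepsilon^{-i/2}$ with $i\le m_b-1<2(\Lambda-b\chi)/\ell$. Each term is at most $\delta e^\Lambda$.

**Lower bound.** For $j\ge0$ let $t_j=\sqrt{j\ell\chi}$. For $k<\tau$, with $j=\tau-k$, define

$$
f_k(r)=\frac{\delta_0}{\sqrt C}\exp\min\{t_{j+r},\ t_j+\chi\}.
$$

We have $f_k(0)\le f_k(r)\le Cf_k(0)$. Truncation at one preserves this, so the laws in Lemma 1 lie in $\mathcal U_C$.

We verify (9). If $j\ge2$ and $t_{j+r}\le t_{j-1}+\chi$, then $f_k(r)=f_{k+1}(r+1)$. In the two remaining cases we show

$$
2t_{j+r}\le(r+1)\ell+\chi, \tag{11}
$$

which gives $f_k(r)\le\delta_0\varepsilon^{-(r+1)/2}$. If $j=1$, then (11) is the inequality of arithmetic and geometric means. If $t_{j+r}>t_{j-1}+\chi$, it follows from

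$$
(r+1)\ell\chi=t_{j+r}^2-t_{j-1}^2\ge t_{j+r}^2-(t_{j+r}-\chi)^2=2\chi t_{j+r}-\chi^2.
$$

Since $f_0(0)=\delta_0e^\Lambda/\sqrt C$, Lemma 1 gives the lower bound on $\omega$. Lemma 2 gives the statement about $n^\star$. ∎

### D.3 Proof of Theorem 4

The function $\lambda$ is positive, nonincreasing and at most $\ell$. Define $z_j$ by $\int_0^{z_j}dz/\lambda(z)=j$. Then $z_{\tau-1}=\log V_\tau$, $z_j\to\infty$, and

$$
\lambda(z_{j+1})\le z_{j+1}-z_j\le\lambda(z_j)\le\ell. \tag{12}
$$

**Upper bound.** Let $(u_k)$ be $\delta$-admissible with laws in $\mathcal U(\rho)$, and put $w_j=u_{\tau-1-j}$. Let $m_j$ be the smallest minimizer of $\rho_m$ over $0\le m\le z_j/\ell$. It is nondecreasing in $j$. We prove by induction that

$$
S_{\varepsilon^{m_j}}(w_j)\le(j+1)\,\delta\,e^{z_j/2}\,\Pi_{m_j}. \tag{13}
$$

If $j=0$ or $\lambda(z_j)=\ell$, then $z_j=j\ell$. Iterating (3) from $\alpha=1$ gives $\mathbb Ew_j\le(j+1)\delta e^{z_j/2}$. Since $S_{\varepsilon^m}(w_j)\le\Pi_m\mathbb Ew_j$, (13) follows.

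Otherwise put $m=m_j$. By (12), $2\log\rho_m=\lambda(z_j)\le z_j-z_{j-1}$. Also $\varepsilon^{-m/2}\le e^{z_j/2}$. Therefore

$$
\begin{aligned}
S_{\varepsilon^m}(w_j)&\le\rho_mS_{\varepsilon^m}(w_{j-1})+\delta\varepsilon^{-m/2}\\
&\le e^{(z_j-z_{j-1})/2}\,\frac{\Pi_m}{\Pi_{m_{j-1}}}\,S_{\varepsilon^{m_{j-1}}}(w_{j-1})+\delta e^{z_j/2},
\end{aligned}
$$

and the induction hypothesis gives (13). Now take $j=\tau-1$, and use that a mean is at most any superquantile.

**Lower bound.** Let $r_j=\min\{r\ge0:z_{j+r}\le r\ell\}$, possibly infinite. By (12), the inequality $z_{j+r}\le r\ell$ holds exactly for $r\ge r_j$. Moreover, $r_0=0$ and $r_j$ is nondecreasing. For $k=\tau-1-j$, define

$$
f_k(r)=\delta_0\exp\big(z_{j+\min\{r,r_j\}}/2\big).
$$

If $r<r_j$, then $z_{j+r}>r\ell$, so (12) gives

$$
\frac{f_k(r+1)}{f_k(r)}\le e^{\lambda(r\ell)/2}\le\rho_m\qquad\text{for every }m\le r.
$$

If $r\ge r_j$, the ratio is one. Truncation at one preserves these bounds. By (8), the laws in Lemma 1 lie in $\mathcal U(\rho)$.

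Condition (9) holds in each of three cases.

- If $j=0$, then $f_k\equiv\delta_0$.
- If $j\ge1$ and $r<r_{j-1}$, then $f_k(r)=f_{k+1}(r+1)$.
- If $j\ge1$ and $r\ge r_{j-1}$, then $z_{j+r}\le z_{j-1+r}+\ell\le(r+1)\ell$. So $f_k(r)\le\delta_0\varepsilon^{-(r+1)/2}$.

Since $f_0(0)=\delta_0\sqrt{V_\tau}$, Lemma 1 gives the lower bound on $\omega$.

**Sample size.** We have $\log V_\tau\le\ell\tau$. Since $\rho_m\le1/\varepsilon$, we also have $\Pi_{\lfloor(\log V_\tau)/\ell\rfloor}\le V_\tau$. If $\rho_m\to1$, this product is $V_\tau^{o(1)}$. Lemma 2 completes the proof. ∎

## Appendix E. Extreme value regimes and instantiations

### E.1 Proof of Corollary 2

Write $q=q_U$ and $\gamma_+=\max\{\gamma,0\}$. We use the following standard facts (de Haan & Ferreira, 2006, Sections 1.1–1.2 and Appendix B). There is a positive function $\sigma$, regularly varying at zero with index $-\gamma$, such that

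$$
\frac{q(\varepsilon v)-q(v)}{\sigma(v)}\to\frac{\varepsilon^{-\gamma}-1}{\gamma}\qquad(v\to0),
$$

where the limit is read as $\ell$ if $\gamma=0$. The function $q$ is regularly varying at zero with index $-\gamma_+$, and $\sigma(v)/q(v)\to\gamma_+$. Finally, Karamata's theorem states that $\int_0^\alpha h\sim\alpha h(\alpha)/(1+p)$ as $\alpha\to0$, if $h$ is regularly varying at zero with index $p>-1$.

With $\alpha=\varepsilon^m$, these facts give

$$
\rho_m-1=\frac{\int_0^\alpha\{q(\varepsilon v)-q(v)\}\,dv}{\int_0^\alpha q(v)\,dv}\ \sim\ c_\gamma\,\frac{\sigma(\alpha)}{q(\alpha)},\qquad c_\gamma>0,\quad c_0=\ell. \tag{14}
$$

The integrand in the numerator is nonnegative, and positive near zero, so every $\rho_m>1$. We now apply Theorem 4.

- If $\gamma<0$, then $\rho_m-1$ decays geometrically. Thus $\lambda(z)\le e^{-cz}$ for some $c>0$ and all large $z$, and (5) gives $\log V_\tau=O(\log\tau)$.
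- If $\gamma=0$, then $\sigma/q$ is slowly varying and tends to zero. Thus $\rho_m\to1$ and $\lambda(z)\to0$, which gives $\log V_\tau=o(\tau)$. Also $\lambda(z)=e^{-o(z)}$, which gives $\log V_\tau/\log\tau\to\infty$. Hence $\log n^\star\sim\log V_\tau$.
- If $\gamma>0$, then $\inf_m\rho_m>1$. Thus $\lambda$ is bounded away from zero and $\log V_\tau=\Theta(\tau)$.

For the last claim, take $\log\rho_m=\ell(m+1)^{-p}$ with $p=1/s-1$. Then $\lambda(z)=\Theta(z^{-p})$, and (5) gives $\log V_\tau=\Theta(\tau^s)$. ∎

### E.2 The entries of Table 2

The uniform law has $\gamma=-1$, and a Pareto law with finite mean has $0<\gamma<1$. The other three laws have $\gamma=0$ and $\sigma(e^{-z})/q(e^{-z})\sim cz^{-p}$. The pair $(c,p)$ is $(1/2,1)$ for the Gaussian, $(1,1)$ for the exponential and $(1/\sqrt2,1/2)$ for the log-normal. By (14), $\lambda(z)\sim2\ell cz^{-p}$. Then (5) gives

$$
\log V_\tau\sim\{2c(1+p)\ell\tau\}^{1/(1+p)}.
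$$

### E.3 Location generators

**Lemma 3.** *Let $U\ge0$ have finite positive mean, and let $h\ge0$ be concave and nondecreasing with $h(0)=0$. Then, for all $\alpha\in(0,1]$,*

$$
S_{\varepsilon\alpha}(h(U))\le\frac{S_{\varepsilon\alpha}(U)}{S_\alpha(U)}\,S_\alpha(h(U)).
$$

*Proof.* Let $x_0=q_U(\varepsilon\alpha)$. If $x_0=0$, the ratio equals $1/\varepsilon$ and the claim is trivial. Otherwise put $w=h(x_0)/x_0$. Concavity gives $h(q_U)\le wq_U$ on $(0,\varepsilon\alpha)$ and $h(q_U)\ge wq_U$ on $(\varepsilon\alpha,\alpha)$. So the share of $(0,\varepsilon\alpha)$ in the integral over $(0,\alpha)$ cannot increase when $q_U$ is replaced by $h(q_U)$. ∎

For the location generators of Section 7, the disagreement is $\psi\big(|(\theta-\theta')^\top\phi_k|/\sigma_k\big)$, with the concave function $\psi$ of Appendix A.

For centered Gaussian features, the argument of $\psi$ is a multiple of the absolute value of a standard Gaussian, and Lemma 3 applies.

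For symmetric log-concave features, the argument is either zero or has a nonincreasing log-concave density on $[0,\infty)$. In the second case its cumulative hazard is convex, strictly increasing where finite, and zero at zero. The argument is therefore a concave nondecreasing function of an exponential variable, vanishing at zero. Lemma 3 applies to the composition of this function with $\psi$.
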